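# On the Limit of the Coordinate Descent Method for Matrix Balancing and Entropy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Tseng proved that the dual iterates of coordinate descent for entropy optimization converge even when the optimal multiplier is not unique. We ask whether the multiplier that the method selects can be found without running it. For Kruithof's matrix balancing method (Sinkhorn's algorithm), it can. If the data are rational and an exact balancing exists, then the limit can be computed to within ε in time polynomial in the input length and log(1/ε). So can the r-th iterate, with a further polynomial dependence on log r. This holds although the method may need exponentially many sweeps and its scaling factors may have transcendental limits. The proof uses an O(1/r) bound on the largest relative marginal error, with a constant that is linear in the initial dual distance and polylogarithmic in the smallest marginal. In contrast, for equality constraints with coefficients in {0, ±1} and at most three nonzeros per column, approximating the limit to within 1/4 is PSPACE-hard. One instance serves for all almost cyclic orders with a prescribed window.

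**KEY WORDS:** Coordinate descent, matrix balancing, Sinkhorn's algorithm, entropy optimization, computational complexity.

## 1. Introduction

Many estimation problems call for minimizing an entropy $\sum_j y_j(\log(y_j/a_j)-1)$, with $a_j>0$, subject to linear equations $Ey=b$. The dual problem is

$$\text{Minimize}\quad f(x)=\sum_j a_j\exp\big((E^Tx)_j\big)-\langle b,x\rangle\quad\text{over } x\in\Re^n. \tag{P}$$

The classical way to solve (P) is to minimize over one coordinate at a time. When $E$ is the incidence matrix of a bipartite graph, this is the method of Kruithof [Kru37] (also see [SiK67]).

If $E$ has dependent rows, as it does in matrix balancing, then the solutions of (P) form an affine space of positive dimension. Luo and Tseng [LuT92] showed that the iterates nevertheless converge to one of them (also see [BHT87] for networks). Their theorem does not say which one. For gradient descent the answer is simple: the iterates stay in a translate of the range of $E$, so their limit is the solution nearest the starting point. For cyclic coordinate descent on an unconstrained convex quadratic, the limit is an explicit oblique projection [Kel65]. Neither argument applies to coordinate descent on (P).

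Polynomial-time balancing algorithms such as [KaK96], [CMTV17] find some solution, but not the one that Kruithof's method selects. For several other methods, predicting the path or the outcome is intractable. Examples are the simplex method [APR14], [DiS15], [FeS15], the Lemke–Howson method [GPS13], and online gradient descent [CRW19].

We show that Kruithof's method is predictable: any of its iterates, and its limit, can be approximated in polynomial time. For a linear iteration this would follow by repeated squaring. Here we perturb the marginals so that the current point becomes stationary, solve the resulting almost linear recursion for very small departures from this perturbation, and continue analytically back to the true marginals. The ingredients include the invariance of complex sectors under positive matrices (cf. [Rug10]), Carleman linearization [Car32], and polynomial approximation on geometric time meshes (cf. [ScS00]).

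The algorithm needs a new convergence estimate. The linear rate of [FrL89] can be exponentially close to one. The sublinear bounds of [AWR17], [DGK18], [Leg21], [GhN22] measure marginal errors in the $L_1$-norm or in relative entropy. They control the relative error of an individual marginal only at the cost of a negative power of its size. We replace that power by a squared logarithm.

Finally, we show that predictability is lost once a column of $E$ may have three nonzero entries. The hard instances are analytic and unconstrained, and their solution set is a line.

## 2. Algorithm Description and Main Results

A *step* of coordinate descent minimizes $f$ exactly over one coordinate. We always start at $x^0=0$. Another start can be absorbed into the $a_j$, which remain rational if the numbers $e^{x_i^0}$ are rational.

<u>Assumption A.</u>

(a) (P) has an optimal solution.

(b) The data are fractions of integers written in binary, of total length $L$.

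In matrix balancing we are given a nonnegative matrix $A=[a_{ij}]$ and positive vectors $p,q$ of desired row and column sums, and

$$f(u,v)=\sum_{i,j}a_{ij}e^{u_i+v_j}-\langle p,u\rangle-\langle q,v\rangle .$$

Assumption A(a) says that some matrix $[a_{ij}e^{u_i^*+v_j^*}]$ has these sums. Multiplying $A,p,q$ by a common factor does not change the iterates, so we take $\sum_ip_i=\sum_jq_j=1$. Put

$$U_i(v)=\log p_i-\log\sum_ja_{ij}e^{v_j},\qquad V_j(u)=\log q_j-\log\sum_ia_{ij}e^{u_i},\qquad S=V\circ U.$$

**Kruithof Iteration**

$$u^{r+1}=U(v^r),\qquad v^{r+1}=V(u^{r+1})=S(v^r),\qquad v^0=0. \tag{2.1}$$

Let $(u^\infty,v^\infty)$ denote the limit. Throughout, $\|\cdot\|$ is the $L_\infty$-norm or the induced matrix norm, and $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$.

**Theorem 1.** There is a deterministic algorithm that takes a matrix balancing problem satisfying Assumption A, an index $r\in\{1,2,\dots,\infty\}$, and $\epsilon\in(0,1)$, and returns $(u^r,v^r)$ to within $\epsilon$. Its running time is polynomial in $L$, $\log(1/\epsilon)$ and, if $r$ is finite, $\log r$.

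Running (2.1) does not achieve this. For $A=\begin{bmatrix}1&\delta\\4\delta&1\end{bmatrix}$ with uniform marginals, every sweep changes $v$ by $O(\delta)$, while $v_2^\infty-v_1^\infty=\log2$.

The next result does not need rational data.

**Theorem 2.** Let $(u^*,v^*)$ solve a matrix balancing problem, and let $\nu$ be the smallest entry of $p$ and $q$. Put $R=\max\{1,\operatorname{osc}(v^*)\}$ and $s=\lceil\log_2(4/\nu)\rceil$. Then

$$\|v^{r+1}-v^r\|\le \frac{16s^2R}{r},\qquad\forall r>16s^2R.$$

The left side equals $\max_j|\log(c_j/q_j)|$, where $c$ is the vector of column sums just after the row update.

Call an order of steps *$K$-almost cyclic* if every coordinate occurs in every $K$ consecutive steps.

**Theorem 3.** From a closed quantified Boolean formula $\Phi$ and an integer $K$ in binary, one can construct in polynomial time an instance of (P) that satisfies Assumption A and has the following properties.

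(a) $b=0$, the entries of $E$ lie in $\{0,\pm1\}$, each column has at most three nonzeros, and the solution set is a line.

(b) For every $K$-almost cyclic order, the iterates converge to a solution in which a designated coordinate is at distance less than $1/4$ from the truth value (0 or 1) of $\Phi$.

The dimension $n$ is polynomial in the length of $\Phi$ and $\log K$, so we can arrange that $K\ge2n$. The cyclic order is then covered, as is any reshuffling between sweeps. Since deciding $\Phi$ is PSPACE-complete [StM73], approximating the limit under any of these orders is PSPACE-hard.

Sections 3, 4 and 5 prove Theorems 2, 1 and 3, respectively. Section 6 discusses what remains open. We write poly$(\cdot)$ for a quantity bounded by a universal polynomial in its arguments, $\mathbf 1$ for the vector of ones, $t_+$ for $\max\{t,0\}$, and $\vee,\wedge$ for the coordinatewise maximum and minimum.

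## 3. Technical Preliminaries

For real $v$, let $P=[a_{ij}e^{U_i(v)+v_j}]$, and let $c$ be its vector of column sums. Thus $S_j(v)-v_j=\log(q_j/c_j)$.

**Lemma 1.** The following hold.

(a) The maps $-U$, $-V$ and $S$ preserve order, commute with adding multiples of $\mathbf 1$, and are nonexpansive.

(b) The Jacobian $S'(v)$ is stochastic, with entries $\sum_iP_{ij}P_{ij'}/(c_jp_i)$. The matrix $\operatorname{diag}(c)^{1/2}S'(v)\operatorname{diag}(c)^{-1/2}$ is symmetric, with eigenvalues in $[0,1]$.

(c) $\|S'(v+z)-S'(v)\|\le8\|z\|$ for real $z$ with $\|z\|\le1/4$.

(d) $S$ extends holomorphically to $\{z:\|\operatorname{Im}z\|<\pi/2\}$, where $\|\operatorname{Im}S(z)\|\le\|\operatorname{Im}z\|$.

*Proof:* The Jacobians of $-U$ at $v$ and of $-V$ at $U(v)$ are the stochastic matrices $\operatorname{diag}(p)^{-1}P$ and $\operatorname{diag}(c)^{-1}P^T$. This gives (a) and (b). Replacing $v$ by $v+z$ changes each of their entries by a factor between $e^{-2\|z\|}$ and $e^{2\|z\|}$. Hence the left side of (c) is at most $e^{4\|z\|}-1\le8\|z\|$. For (d), note that if $t<\pi/2$, then a positive combination of nonzero numbers with arguments in $[-t,t]$ is again such a number. Take principal logarithms in $U$ and then in $V$. **Q.E.D.**

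Put $w^r=v^{r+1}-v^r$. Averaging $S'$ between $v^r$ and $v^{r+1}$ gives a stochastic matrix $J_r$. Since also $\sum_jq_je^{-w_j^r}=1$, we have

$$w^{r+1}=J_rw^r,\qquad \min_jw_j^r\le0\le\max_jw_j^r. \tag{3.1}$$

The next lemma is of a standard kind (cf. [KaK96]).

**Lemma 2.** Suppose that Assumption A holds and the bipartite graph of $A$ is connected. Then some solution has $\|v^*\|\le\operatorname{poly}(L)$. Moreover, $\|v^r\|\le\operatorname{poly}(L)$ for all $r$, and $\|v^r-v^\infty\|\le\epsilon$ for $r\ge2^{\operatorname{poly}(L)}\log(2/\epsilon)$.

*Proof:* Let $P^*$ be the balanced matrix. Sort the numbers $-u_i^*$ and $v_j^*$ together, and consider a gap $\gamma>0$ between consecutive values. Let $\mathcal I$ and $\mathcal J$ be the rows and columns above the gap. If an edge joins $i\notin\mathcal I$ to $j\in\mathcal J$, then $1\ge P_{ij}^*\ge a_{ij}e^\gamma$. Otherwise, connectivity gives

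$$0<\sum_{\mathcal I}p_i-\sum_{\mathcal J}q_j=\sum_{i\in\mathcal I,\,j\notin\mathcal J}P_{ij}^*\le e^{-\gamma}\sum_{i,j}a_{ij},$$

and this positive rational number has polynomial length. In both cases $\gamma\le\operatorname{poly}(L)$. Shifting all the sorted values so that one is zero proves the first claim. The second follows from $\|v^r-v^*\|\le\|v^*\|$.

By Lemma 1(b), the entry $(j,j')$ of $J_r$ is therefore at least $2^{-\operatorname{poly}(L)}$ whenever the columns $j,j'$ share a neighbor, including when $j=j'$. A product of $n$ consecutive $J_r$ thus has all entries at least $2^{-\operatorname{poly}(L)}$, and it contracts oscillations by a factor $1-2^{-\operatorname{poly}(L)}$. Since $\|w^r\|\le\operatorname{osc}(w^r)$ by (3.1), summation proves the last claim. **Q.E.D.**

Recall that $F$ is *submodular* if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$ for all $x,y$. For such functions, the steps that increase a coordinate can be accounted for separately.

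**Lemma 3.** Let $F$ be submodular, and put $G(x)=F(x)-\inf_{y\ge x}F(y)$. In any sequence of exact coordinate minimizations started at $x$, the steps that increase a coordinate lower $F$ by at most $G(x)$ in total.

*Proof:* Consider a step from $x$ to $x'$. If $x'\ge x$, then the infimum does not decrease, so $G(x')\le G(x)-(F(x)-F(x'))$. Suppose instead that $x'\le x$, and take any $y\ge x'$. The point $y\wedge x$ lies on the line over which $x'$ is optimal. Hence

$$F(x')-F(y)\le F(y\wedge x)-F(y)\le F(x)-F(y\vee x)\le G(x),$$

so that $G(x')\le G(x)$. Since $G\ge0$, the claim follows. **Q.E.D.**

For $\tau\ge0$, define

$$h_r(\tau)=\sum_jq_j\big(1-e^{\tau-w_j^r}\big)_+ .$$

**Lemma 4.** For all $r\ge0$ and $\tau\ge0$,

$$\sum_{k\ge r}\int_\tau^\infty h_k(t)\,dt\le R\,h_r(\tau). \tag{3.2}$$

*Proof:* Use the variables $x=(\xi,v)$, with $\xi=-u$, and let

$$F(\xi,v)=\sum_{i,j}a_{ij}e^{v_j-\xi_i}+\langle p,\xi\rangle-e^{-\tau}\langle q,v\rangle .$$

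This function is convex. It is submodular because its mixed second derivatives are nonpositive. Start at $x=(-U(v^r),v^r)$, and minimize $F$ alternately over the column and the row coordinates. The sweep map on $v$ is $S(v)-\tau\mathbf 1$, so the successive column increments are $w^k-\tau\mathbf 1$, for $k\ge r$. An increment $t$ in coordinate $j$ lowers $F$ by $e^{-\tau}q_j(e^{-t}-1+t)$. Hence the positive column increments lower $F$ by $e^{-\tau}$ times the left side of (3.2).

It remains to bound $G(x)$. Let $X=(-u^*,v^*)-(\min_jv_j^*)\mathbf 1$. Lemma 1(a) gives $0\le X-x\le R\mathbf 1$. Also $\nabla F(X)=(0,(1-e^{-\tau})q)\ge0$. For $y\ge x$, convexity therefore gives $F(y\vee X)\ge F(X)$, and submodularity then gives $F(y\wedge X)\le F(y)$. Thus

$$F(x)-F(y)\le\langle-\nabla F(x),\,y\wedge X-x\rangle\le Re^{-\tau}h_r(\tau),$$

because the row components of $-\nabla F(x)$ vanish and its column components are $e^{-\tau}q_j(1-e^{\tau-w_j^r})$. Now apply Lemma 3. **Q.E.D.**

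*Proof of Theorem 2:* Let $\mu_r=\min\{1,\max_jw_j^r\}$. By (3.1), this sequence is nonnegative and nonincreasing. The left side of (3.2) is a positive linear operator applied to $h$, so the inequality can be iterated. After $s$ iterations, at $\tau=0$, it gives

$$\sum_{k\ge0}\binom{k+s-1}{s-1}\int_0^\infty\frac{t^{s-1}}{(s-1)!}\,h_{r+k}(t)\,dt\le R^sh_r(0)\le R^s\mu_r .$$

For $k\le r$ we have $h_{r+k}(t)\ge\nu(\mu_{2r}-t)_+/2$. The corresponding binomial coefficients sum to $\binom{r+s}{s}\ge r^s/s!$. Therefore

$$\frac{\nu\,r^s\mu_{2r}^{s+1}}{2\,s!\,(s+1)!}\le R^s\mu_r .$$

Since $4/\nu\le2^s$, and $s!(s+1)!\le s^{2s}$ for $s\ge2$, we obtain

$$(2r\mu_{2r})^{s+1}\le(4s^2R)^s\,r\mu_r .$$

Starting from $\mu_1\le1$, induction gives $r\mu_r\le4s^2R$ when $r$ is a power of two. By monotonicity, $\mu_r\le8s^2R/r$ for all $r\ge1$. Hence $\max_jw_j^r\le8s^2R/r$ when $r>8s^2R$.

Now apply this to the transposed problem started at $u^1$, noting that $\operatorname{osc}(u^1-u^*)\le R$. For $r>16s^2R$ it gives $\max_i(u_i^{r+1}-u_i^r)\le8s^2R/(r-1)$. By Lemma 1(a), the same number bounds $-\min_jw_j^r$. **Q.E.D.**

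## 4. Computing the Iterates and Their Limit

We first show how to perform many sweeps at once. Fix a rational $v$ with $\|v\|\le\operatorname{poly}(L)$, and put $w=S(v)-v$. Let $N$ be a power of two such that

$$N\|w\|\le1/4. \tag{4.1}$$

In Lemmas 7 and 8, "polynomial time" refers to $L$, the length of $v$, $\log N$ and $\log(1/\epsilon)$. For $k<N$, define

$$z_0(\lambda)=0,\qquad z_{k+1}(\lambda)=S(v+z_k(\lambda))-S(v)+\lambda w. \tag{4.2}$$

Then $z_k(0)=0$ and $v+z_k(1)=S^k(v)$. For $\lambda\in[0,1]$, nonexpansiveness gives $\|z_k(\lambda)\|\le\lambda/4$.

**Lemma 5.** For $k\le N$, the function $z_k$ is holomorphic on a neighborhood of the disc $|\lambda|\le4$. Its Taylor coefficient of degree $d$ has norm at most $2\cdot4^{-d}$.

*Proof:* By Lemma 1(d) and induction, $z_k$ is holomorphic for $|\lambda|<2\pi$, with $\|\operatorname{Im}z_k(\lambda)\|\le k|\lambda|\|w\|\le|\lambda|/4$. For $d\ge1$, the coefficient equals

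$$\frac{\mathrm i}{\pi4^d}\int_0^{2\pi}\operatorname{Im}z_k(4e^{\mathrm i\theta})\,e^{-\mathrm id\theta}\,d\theta ,$$

and the bound follows. **Q.E.D.**

The dependence on $k$ is also regular.

**Lemma 6.** For $\eta\in(0,1)$ there is an integer $M=\operatorname{poly}(L,\log N,\log(1/\eta))$ with the following property. For each $\lambda\in[0,1]$ and each integer $a$ with $M\le a\le N/2$, some vector polynomial in $k$ of degree at most $M$ is within $\eta$ of $z_k(\lambda)$ at all integers $k\in[a,2a]$.

We prove Lemma 6 in Appendix A. It lets us solve (4.2) when $\lambda$ is very small.

**Lemma 7.** Let $\lambda_0=1/(64N)$. For rational $\lambda\in[0,\lambda_0]$ of polynomial length, $z_N(\lambda)$ can be computed to within $\epsilon$ in polynomial time.

*Proof:* Put $J=S'(v)$, $\rho(z)=S(v+z)-S(v)-Jz$, and $\phi_k=\rho(z_k)$. Then

$$z_{k+1}=Jz_k+\lambda w+\phi_k. \tag{4.3}$$

By Lemma 1(c), $\rho$ is $8t$-Lipschitz on the ball $\|z\|\le t$, for $t\le1/4$. In particular, $\|\phi_k\|\le\lambda_0^2/2$.

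Take $\eta=\min\{\lambda_0^2/72,\epsilon/(38N)\}$. Take $M$ from Lemma 6, and let $a_0$ be the least power of two with $a_0\ge4M^2$. If $N\le a_0$, run (4.2) directly. Otherwise, divide $\{0,\dots,N-1\}$ into the singletons below $a_0$ and the blocks $[a,2a)$, for $a=a_0,2a_0,\dots,N/2$. The *nodes* are the singletons together with the integers $a+ja/a_0$, $0\le j<a_0$, in each block.

Markov's inequality bounds the derivative of a polynomial of degree $M$ on $[a,2a]$ by $2M^2/a$ times its maximum modulus. Hence that maximum is at most twice the maximum over the nodes of the block. By Lemma 6 and (4.3), $\phi_k$ is within $2\eta$ of such a polynomial on the block. Suppose that we know $\phi_k$ to within $e'$ at the nodes, and fit a polynomial of degree $M$ by minimizing the largest residual. This is a linear program. The two polynomials differ by at most $2(e'+2\eta)$ at the nodes, so the fit is within

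$$4e'+10\eta \tag{4.4}$$

of $\phi_k$ throughout the block.

Start with $\hat\phi=0$ and repeat the following round.

1. Compute, to within $\eta$ at every node, the solution $\hat z_k$ of (4.3) with $\hat\phi$ in place of $\phi$.
2. Evaluate $\rho(\hat z_k)$ at the nodes, rounded with error at most $\eta$.
3. Replace $\hat\phi$ by these values on the singletons, and by the polynomial fits on the blocks.

Each round takes polynomial time. Indeed, on a block the vector $(\hat z_k,1,k,\dots,k^M)$ obeys a linear recursion with a constant matrix. Since $J$ is stochastic, the first $N$ powers of this matrix have entries bounded by $2^{\operatorname{poly}}$. Repeated squaring with polynomially many digits therefore performs operation 1. The rounding in operation 2 keeps the size of the linear programs from growing.

Let $e=\max_k\|\hat\phi_k-\phi_k\|$, and suppose that $e\le\lambda_0^2/2$, as holds initially. The computed $\hat z_k$ is within $Ne+\eta$ of $z_k$, so both lie in the ball of radius $\lambda_0$. Hence

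$$e'\le8\lambda_0(Ne+\eta)+\eta\le e/8+2\eta .$$

By (4.4), the new error is at most $e/2+18\eta$, which is again at most $\lambda_0^2/2$. After $\lceil\log_2(1/\eta)\rceil$ rounds we have $e\le37\eta$. A last application of operation 1, at $k=N$, gives $z_N$ to within $38N\eta\le\epsilon$. **Q.E.D.**

**Lemma 8.** Under (4.1), $S^N(v)$ can be computed to within $\epsilon$ in polynomial time.

*Proof:* Let $D=\lceil\log_2(10/\epsilon)\rceil$, and let $\Pi$ be the polynomial that interpolates $z_N$ at the points $t_j=j\lambda_0/D$, $0\le j\le D$. Lemma 5 gives $\|z_N\|\le6$ on $|\lambda|=3$. By Hermite's remainder formula,

$$\|z_N(1)-\Pi(1)\|=\Big\|\frac1{2\pi\mathrm i}\oint_{|\lambda|=3}\frac{z_N(\lambda)}{\lambda-1}\prod_{j=0}^D\frac{1-t_j}{\lambda-t_j}\,d\lambda\Big\|\le9\cdot2^{-D-1}\le\frac\epsilon2 .$$

The value $\Pi(1)$ is a linear combination of the $z_N(t_j)$, with rational coefficients of modulus at most $(D/\lambda_0)^D$. It therefore suffices to compute polynomially many digits of each $z_N(t_j)$, which Lemma 7 does. **Q.E.D.**

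*Proof of Theorem 1:* The connected components of the graph evolve independently, so assume that it is connected. Theorem 2 and Lemma 2 give an integer $B=\operatorname{poly}(L)$ such that $\|w^k\|\le B/k$ for $k>B$.

Let $r$ be finite. We may assume that $\epsilon\le1/(16r)$. We maintain a point $v$ within $\epsilon$ of $v^k$. While $k<16B$, perform single sweeps. After that, apply Lemma 8 with $N$ the largest power of two not exceeding $\min\{k/(8B),r-k\}$. Condition (4.1) holds because

$$N\|S(v)-v\|\le N(B/k+2\epsilon)\le1/4 .$$

Each application either multiplies $k$ by at least $1+1/(16B)$ or halves $r-k$. So we reach $v^r$ in $O(B\log(2r))$ stages. Since $S$ is nonexpansive, the errors of the stages merely add, and we divide $\epsilon$ equally among them. We obtain $u^r=U(v^{r-1})$ in the same way. Finally, Lemma 2 reduces the case $r=\infty$ to a finite $r$ of polynomial length. **Q.E.D.**

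The limit has no algebraic description, even in the smallest case.

**Example.** Let $A=\begin{bmatrix}9&1\\1&1\end{bmatrix}$, with uniform marginals. Then

$$\big(e^{v_1^\infty},e^{v_2^\infty}\big)=\Big(\frac12,\frac32\Big)\sum_{j\ge0}2^{-j(j+1)}. \tag{4.5}$$

To see this, write $A=\operatorname{diag}(6,2)\,A_0\operatorname{diag}(2,2/3)$, where $A_0=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix}$. A sweep advances the vector $y=(2e^{v_1},\frac23e^{v_2})$ by two applications of the entrywise map $y\mapsto1/(A_0y)$. If $y=\alpha(1+t,1-t)$, this map sends $t$ to $-t/2$ and $\alpha$ to $1/(\alpha(1-t^2/4))$. Initially $\alpha=4/3$ and $t=1/2$. Along complete sweeps, $t\to0$ and

$$\alpha\to\prod_{j\ge1}\frac{1-4^{-2j}}{1-4^{-(2j-1)}} .$$

By Gauss's identity for triangular numbers, this product is the sum in (4.5). The theta value $2\zeta^{1/4}\sum_{j\ge0}\zeta^{j(j+1)}$ is transcendental for every algebraic $\zeta\in(0,1)$ ([Nes96], [Ber97]). Hence both limiting factors are transcendental, although the rational factors $(1,3)$ are also optimal.

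## 5. General Entropy Problems

We now prove Theorem 3. A slow timer will enumerate all truth assignments, and slowly moving pairs of coordinates will store partial results. A last unit records the answer in the direction along which $f$ is constant.

Write $\Phi=Q_2\xi_2\cdots Q_N\xi_N\,\varphi$, where the $Q_k$ are quantifiers. After adding dummy variables, we may assume that $N$ is large and bounds the length of $\varphi$. All constants below are absolute. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $K$ and in the order of steps.

**An arithmetic circuit.** Iterate $t\mapsto(3t-t^3)/2$ a total of $O(N)$ times, then add one and halve. This gives a map $\chi:[-1,1]\to[0,1]$ that is within $4^{-N}$ of the indicator of $t>0$ whenever $|t|\ge2^{-N-1}$.

The circuit has inputs $y_*\in[0,2]$ and $y_2,\dots,y_N\in[-1/2,3/2]$. Writing $1-y_*=\cos\theta$ with $\theta\in[0,\pi]$, it computes

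$$\sigma_1=1-y_*,\qquad\sigma_{k+1}=2\sigma_k^2-1=\cos(2^k\theta),\qquad\kappa=1-\sigma_{N+1}^2,$$

$$o_k=\chi(\kappa-1/2)\,\chi(\sigma_1\cdots\sigma_k),\qquad1\le k\le N .$$

Represent NOT, AND and OR by $1-a$, $ab$ and $a+b-ab$. Put $\ell_N=\varphi(\chi(\sigma_2),\dots,\chi(\sigma_N))$. For $k=N,\dots,2$, let $\ell_{k-1}$ be the AND (if $Q_k=\forall$) or the OR (if $Q_k=\exists$) of $\chi(y_k-1/2)$ and $\ell_k$.

A *$k$-cell* is a dyadic subinterval of $[0,\pi]$ of length $\pi2^{-k}$. In its interior the signs of $\sigma_1,\dots,\sigma_k$ are constant, and $\sigma_k$ has opposite signs in the two halves of a $(k-1)$-cell. The *value* of a $k$-cell is the truth value of $Q_{k+1}\xi_{k+1}\cdots Q_N\xi_N\varphi$ when $\xi_2,\dots,\xi_k$ are given by these signs. Thus $[0,\pi/2]$ has value $\Phi$.

The *zone* of an $N$-cell is its subinterval where $\kappa\ge1/4$. The identity $\sin(2^k\theta)=2^k\sigma_1\cdots\sigma_k\sin\theta$ shows that $|\sigma_1\cdots\sigma_N|\ge2^{-N-1}$ in every zone. It also shows that $\sigma_1\cdots\sigma_k$ is positive exactly in those $k$-cells that are left halves. Therefore, up to errors $O(N4^{-N})$:

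- In a zone, $\ell_N$ is the value of the current $N$-cell.
- In a left $k$-cell, $o_k=1$ on the middle third of every $N$-cell.
- Outside the zones, and throughout right $k$-cells, $o_k=0$.

**Gates.** A *gate* is a new coordinate $x$ with one of the following costs. Here $x',x''$ are distinct earlier coordinates, $\alpha,\beta\in\{0,\pm1\}$, and $a>0$ is rational.

| Cost | Minimizing $x$ |
|---|---|
| $\cosh(x-\alpha x'-\beta x''-\log a)$ | $\alpha x'+\beta x''+\log a$ |
| $e^{x-x'}+e^{-x}$ | $x'/2$ |
| $e^x+e^{-x}\cosh x'$ | $\frac12\log\cosh x'$ |

Gates can copy, add, subtract, halve, and approximate constants. They can also approximate squares, and hence products, since

$$4^{j+1}\cdot\tfrac12\log\cosh(2^{-j}t)=t^2+O(4^{-j})$$

for bounded $t$. The intermediate values of our circuit are bounded, so errors grow by at most a constant factor per operation. Thus poly$(N)$ gates with bounded values compute all $o_k$ and $\ell_k$ to within $4^{-N}$. From now on these symbols denote the corresponding gate coordinates.

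Let $H\in[16(N+1),32(N+1)]$ and $\Lambda$ be powers of two. Using $O(N\log(H\Lambda))$ more gates, compute the *controls*

$$c_*=4\Lambda,\qquad c_0=6\Lambda,\qquad c_1=\big(2+H(1-o_1)\big)\Lambda,\qquad c_k=(6-4o_k)\Lambda\quad(k\ge2),$$

with errors $o(\Lambda)$. The final dimension $n$ grows only logarithmically with $\Lambda$. We can therefore choose $\Lambda=\operatorname{poly}(N,\log K)$ with $\Lambda\ge100(n+\log K)$.

**Latches.** A *latch* with input $\ell$ and control $c$ is a pair of coordinates $(y,z)$ with cost

$$\cosh(y-\ell)+e^c\cosh(y-z).$$

The timer $(y_*,z_*)$ is a latch with constant input $\log4$ and control $c_*$. For $k\ge2$, the latch $(y_k,z_k)$ has input $\ell_k$ and control $c_k$. The *output unit* has four coordinates and cost

$$\cosh(y_1-y_0-\ell_1)+e^{c_1}\cosh(y_1-z_1)+e^{c_0}\cosh(y_0-z_0). \tag{5.1}$$

In it, $(y_1,z_1)$ acts as a latch with input $y_0+\ell_1$, and $(y_0,z_0)$ as a latch with input $y_1-\ell_1$. The designated coordinate is $y_1$.

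List these units so that each depends only on earlier ones, with (5.1) last. Let $f$ be the sum of their costs, with the $i$-th cost multiplied by $\omega^i$, where $\omega=2^{-CH\Lambda}$ and $C$ is a large integer.

As a function of one coordinate $x$, $f$ has the form $A_+e^x+A_-e^{-x}+\text{const}$. A step sets $x=\frac12\log(A_-/A_+)$. The unit containing $x$ contributes to both $A_+$ and $A_-$. On the box where all coordinates have modulus at most $2H\Lambda$, the later units contribute a fraction at most $\omega e^{O(H\Lambda)}$. So, for large $C$, on this box:

$$\begin{gathered}\text{later units change each update function, and each of its}\\ \text{first partial derivatives, by at most }\eta=e^{-H\Lambda}.\end{gathered} \tag{5.2}$$

Start all latch coordinates at zero. Start each gate at the logarithm of a rational number, within $\eta$ of the value that it computes from these latch values. A translation moves this starting point to the origin and leaves the latch coordinates unchanged.

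Each exponential in $f$ involves at most three coordinates, with coefficients $\pm1$. Suppose that $E^Td\le0$. Going through the units in order shows that $d$ vanishes outside (5.1) and has four equal components there. Thus the only directions of recession are those of a line along which $f$ is constant. The minimum is therefore attained [Roc70, Theorem 27.1], and strict convexity of the exponential makes the solution set a line. This proves part (a).

**Behavior of a latch.** A $z$-step sets $z=y$. Apart from the error (5.2), a $y$-step sets $y$ to

$$Y(z,\ell,c)=\frac12\log\frac{e^\ell+e^{c+z}}{e^{-\ell}+e^{c-z}} .$$

For $|z|,|\ell|\le6$ and $c\ge0$, differentiation gives

$$\partial_\ell Y=1-\partial_zY=\Theta(e^{-c}),\qquad|\partial_cY|\le1. \tag{5.3}$$

Since $Y(z,z,c)=z$, we have $Y=z+\gamma(\ell-z)$ with $\gamma\in(0,1)$ and $\gamma=\Theta(e^{-c})$. Let $\Delta$ be the larger of the distances of $y$ and $z$ from a given interval. The following facts are immediate.

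(L1) A step increases $\Delta$ by at most $O(e^{-c})+\eta$, and by at most $\eta$ if the input lies in the interval.

(L2) Suppose that the input stays in the interval and $\gamma\ge\gamma_0$. Then $\Delta$ never exceeds the larger of its initial value and $\eta/\gamma_0$. After $2K$ steps it is at most $(1-\gamma_0)\Delta+2K\eta$, because these steps include a $y$-step followed by a $z$-step.

Let $t^*\le\infty$ be the first step that makes $|y_1|>2$.

**Lemma 9.** Before step $t^*$, the following hold. The timer is within $e^{-\Lambda}$ of $[0,3/2]$. The latches with $k\ge2$ are within $o(1)$ of $[0,1]$, and $|y_0|,|z_0|\le4$. Every gate is within $e^{-\Lambda/2}$ of the value that it computes from the current latch values.

*Proof:* We use induction on the steps. While the assertions hold, (5.2) applies and all controls exceed $\Lambda$. So each latch coordinate moves by $O(e^{-\Lambda})$ per step. All controls other than $c_1$ are below $6.1\Lambda$, and (L2) with $\gamma_0=e^{-7\Lambda}$ preserves the stated ranges. For $y_0,z_0$ there is no error $\eta$, since their unit is last.

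The value computed by a gate is a $2^n$-Lipschitz function of the latch values. Each gate was updated or initialized within the last $K$ steps. Its error is therefore at most the sum of the errors of its inputs at that time, plus $\eta+O(2^nKe^{-\Lambda})$. Induction over the gates bounds all errors by $O(4^nKe^{-\Lambda})\le e^{-\Lambda/2}$. **Q.E.D.**

**Lemma 10.** Let $T=\lceil e^{5\Lambda}\rceil$. Then $t^*>T$, and at step $T$ the coordinate $y_1$ is within $o(1)$ of the truth value of $\Phi$. Moreover, $c_1\ge H\Lambda$ from step $T$ until step $t^*$.

*Proof:* By (L1), $y_0=o(1)$ up to step $\min\{T,t^*\}$. So latch 1 has input $\ell_1+o(1)$ and stays within $o(1)$ of $[0,1]$. Hence $t^*>T$.

The coordinate $z_*$ is nondecreasing until it exceeds $5/4$, and it moves by $O(e^{-3.9\Lambda})$ per step. By (L2), it exceeds $5/4$ before step $T$ and then stays above $6/5$. Since $|y_*-z_*|=O(e^{-3.9\Lambda})$, we may define $\theta$ by $\cos\theta=1-z_*$, with negligible effect on the gate values. Thus $\theta$ crosses $[0,\pi/2]$ monotonically and never returns. Afterwards it lies in a right 1-cell, which gives the claim about $c_1$.

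We prove two statements by downward induction on $k$, for $k$-cells $I\subseteq[0,\pi/2]$.

(i) In the last zone of $I$, $\ell_k$ is within $o(1)$ of the value of $I$.

(ii) If $I$ is a left half, then $y_k$ is within $o(1)$ of that value from the end of this zone until $\theta$ leaves the adjacent right half (until step $T$, if $k=1$).

Statement (i) holds for $k=N$. Assume it for $k$, and let $I$ be a left half. The middle third of its last $N$-cell corresponds to an interval of $z_*$ of length $\Omega(4^{-N})$. So $\theta$ spends at least $e^{3.5\Lambda}$ steps there, and during them $c_k\le2.1\Lambda$. By (L2), the latch comes within $o(1)$ of the value of $I$. By (L1), it stays so for the rest of the zone. From then on, throughout the period in (ii), we have $c_k\ge5.9\Lambda$, and the drift is $O(Te^{-5.9\Lambda})=o(1)$. This proves (ii).

In the last zone of a $(k-1)$-cell, $y_k$ thus holds the value of the left half and $\ell_k$ holds that of the right half. This gives (i) for $k-1$. Because of the map $\chi$, each level adds only $O(4^{-N})$ to the error in (i). Statement (ii) for $k=1$ completes the proof. **Q.E.D.**

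The inner latches eventually lose their contents, and $\ell_1$ then changes. The next lemma, proved in Appendix B, shows that $y_0$ absorbs this change while $y_1$ stays in place.

**Lemma 11.** We have $t^*=\infty$. Every coordinate has finite total variation, and that of $y_1$ after step $T$ is $o(1)$.

By Lemma 11 the iterates converge. Each partial derivative of $f$ vanishes at infinitely many iterates, so the limit is optimal. Lemmas 10 and 11 place its coordinate $y_1$ within $o(1)$ of the truth value of $\Phi$. This completes the proof of Theorem 3.

## 6. Extensions

We have not tried to reduce the degree of the polynomial in Theorem 1, and we do not propose the algorithm as a practical one. The encoding also matters. If the numbers $\log a_{ij}$ are given in binary, as is natural in optimal transport with very weak regularization, then $R$ can be exponentially large and our proof gives no polynomial bound.

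The incidence matrices of general digraphs lie between Theorems 1 and 3. Their costs are submodular, so Lemma 3 still applies. However, Lemma 1(b) and Lemma 4 use the bipartite structure, and we do not know whether the limit can be computed in polynomial time in this case. Nor do we know whether the general problem of Theorem 3 belongs to PSPACE.

## Appendix A. Proof of Lemma 6

Let $d=\lceil\log_4(2/\eta)\rceil$. By Lemma 5, truncating the Taylor series of $z_k(\lambda)$ after degree $d$ changes it by at most $\eta/2$ on $[0,1]$. It suffices to approximate this truncation.

By Lemma 1(b), $T^{-1}S'(v)T=\operatorname{diag}(\beta_j)$ with $\beta_j\in[0,1]$, where $T$ is $\operatorname{diag}(c)^{-1/2}$ times an orthogonal matrix. By (4.1), $\nu/2\le c_j\le1$. So both $T$ and $T^{-1}$ have norm at most $2^{\operatorname{poly}(L)}$. In the variables $\zeta=T^{-1}z$, recursion (4.2) iterates the map

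$$\Psi(\zeta,\lambda)=\big(T^{-1}[S(v+T\zeta)-S(v)+\lambda w],\ \lambda\big).$$

Its $j$-th component is the sum of $\beta_j\zeta_j$, a multiple of $\lambda$, and terms of degree at least two in $\zeta$.

For a polynomial $g(\zeta,\lambda)$ of degree at most $d$, let $Cg$ be the Taylor polynomial of $g\circ\Psi$ of degree $d$. Since $\Psi(0)=0$, the polynomial $C^kg$ is the truncation of $g\circ\Psi^k$. The truncation of $T^{-1}z_k(\lambda)$ therefore has components $(C^k\zeta_j)(0,\lambda)$.

We first bound $C$. For complex $z$ with $\|z\|\le1/2$, apply the coefficient estimate of Lemma 5 to $t\mapsto S(v+tz)-S(v)$ on $|t|\le2$. It gives $\|S(v+z)-S(v)\|\le2$. Thus $\Psi$ is bounded by $2^{\operatorname{poly}(L)}$ on a polydisc of radius $2^{-\operatorname{poly}(L)}$. There are at most $(n+2)^d$ monomials of degree at most $d$. By Cauchy's estimates, the truncated components of $\Psi$ have coefficient $L_1$-norm at most $2^{\operatorname{poly}(L,d)}$. This norm is submultiplicative, so the induced norm of $C$ is at most some $\Gamma=2^{\operatorname{poly}(L,d)}$.

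Give the monomial $\zeta^\alpha\lambda^i$ the weight $|\alpha|+2i\le2d$. Its image under $C$ is $\beta^\alpha$ times itself, plus monomials of strictly greater weight. An entry of $C^k$ is therefore a sum over chains of monomials with $t\le2d$ strict increases in weight. A chain with diagonal entries $b_0,\dots,b_t\in[0,1]$ contributes the product of its $t$ off-diagonal entries, multiplied by

$$\sum_{k_0+\dots+k_t=k-t}b_0^{k_0}\cdots b_t^{k_t}=\binom kt\int(\theta_0b_0+\dots+\theta_tb_t)^{k-t}\,d\theta .$$

Here $d\theta$ is the uniform probability measure on the simplex. The identity follows by expanding the power and integrating each monomial.

For fixed $\lambda\in[0,1]$ and $k>2d$, each component of the truncated $z_k(\lambda)$ thus has the form

$$\sum_{t=0}^{2d}\binom kt\int_{[0,1]}\beta^{k-t}\,d\mu_t(\beta), \tag{A.1}$$

where the signed measure $\mu_t$ does not depend on $k$ and has total variation at most $\|T\|\Gamma^t$.

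Let $a\ge4d$ and $\beta\in(0,1]$. The entire function $k\mapsto\beta^{k-t}$ is bounded by one on the disc $|k-3a/2|\le a$. Its Taylor polynomial of degree $M'$ at $3a/2$ is therefore accurate to $2^{-M'}$ on $[a,2a]$. For $\beta=0$, use the zero polynomial. Substituting into (A.1) gives a polynomial of degree at most $M'+2d$, with error at most

$$(2d+1)\,\|T\|\,(N\Gamma)^{2d}\,2^{-M'} .$$

This is below $\eta/2$ for some $M'=\operatorname{poly}(L,\log N,\log(1/\eta))$. Take $M=M'+4d$. **Q.E.D.**

## Appendix B. Proof of Lemma 11

Fix a finite step $t$ with $T\le t\le t^*$. Let $\operatorname{var}(x)$ be the total variation of a coordinate $x$ between steps $T$ and $t$. Let $\mathcal V$ be the sum of these variations over all coordinates, and put $\mathcal W=\operatorname{var}(y_1)+\operatorname{var}(z_1)$. We bound each of $\mathcal V$ and $\mathcal W$ in terms of the other.

Successive values of a coordinate are values of one update function, and by Lemma 9 the first change is at most one. So (5.2) gives, for a gate $x$,

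$$\operatorname{var}(x)\le1+\sum_{\text{inputs }x'}\operatorname{var}(x')+\eta\mathcal V .$$

For a latch other than latch 1, (5.3) gives $\operatorname{var}(z)\le1+\operatorname{var}(y)$ and

$$\operatorname{var}(y)\le1+(1-e^{-7\Lambda})\operatorname{var}(z)+\operatorname{var}(\ell)+\operatorname{var}(c)+\eta\mathcal V .$$

Hence $\operatorname{var}(y)\le e^{7\Lambda}(2+\operatorname{var}(\ell)+\operatorname{var}(c)+\eta\mathcal V)$. There are $N+1$ such latches, and the input of latch 0 has variation at most $\mathcal W+\operatorname{var}(\ell_1)$. Going through the units in order, we obtain $\mathcal V\le e^{8(N+1)\Lambda}(1+\mathcal W+\eta\mathcal V)$. By the choice of $\eta$,

$$\mathcal V\le2e^{8(N+1)\Lambda}(1+\mathcal W). \tag{B.1}$$

Put $d=y_1-y_0-\ell_1$, so that $|d|\le9$. A $z_0$-step makes $y_0-z_0=0$, and a $y_0$-step makes

$$\sinh d=e^{c_0}\sinh(y_0-z_0).$$

Both occur in any $K$ consecutive steps. At the end of such a window, $|d|$ is therefore at most $O(e^{6.1\Lambda})$ times the variation of all coordinates within the window. Summing over the steps from $T$ to $t$ gives

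$$\sum|d|\le9K+O(Ke^{6.1\Lambda})\mathcal V\le e^{7\Lambda}(1+\mathcal V). \tag{B.2}$$

A $y_1$-step makes $\sinh(y_1-z_1)=-e^{-c_1}\sinh d$. By Lemma 10, it leaves a gap $|y_1-z_1|=O(e^{-H\Lambda})|d|$. Such a step moves $y_1$ by at most the sum of the old and the new gap. A $z_1$-step moves $z_1$ by the current gap and closes it. The gap at step $T$ is $O(e^{-\Lambda})$. Hence, by (B.1), (B.2) and $H\ge16(N+1)$,

$$\mathcal W\le O(e^{-\Lambda})+O(e^{-H\Lambda})\sum|d|\le O(e^{-\Lambda})(1+\mathcal W).$$

Thus $\mathcal W=O(e^{-\Lambda})$, uniformly in $t$. By Lemma 10, $|y_1|$ never exceeds 2, so $t^*=\infty$. Letting $t\to\infty$ in (B.1) completes the proof. **Q.E.D.**
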